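\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\HB}{\mathcal{C}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{Steady Continuous Monitoring is Possible for Uncorrelated Observations (Given Enough Repetition)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential AB test can guard against false positives by waiting for many significant results. Bax and Shtoff bound the Type I error of such a test by $\sum_t\delta_t/r_t$, where $\delta_t$ is the $p$-value requirement and $r_t$ is the number of repeats needed at time $t$. They ask what repetition can gain from side conditions on the data. This paper gives an answer for uncorrelated observations of variance at most one, with Chebyshev $p$-values and with repeats required to agree in direction. For slowly varying test plans with a late start, we find the worst-case error, including its leading constant, in two regimes. When $r_t/t\to0$, the weight $1/r_t$ improves to $\ln^2(t/r_t)/(\pi^2t)$. When $r_t/t\to1$, it improves to $4/(\HB^2t\ln^2(1-r_t/t))$, where $\HB=0.5409\ldots$ is the H\"ormander--Bernhardsson constant. In particular, consider a constant requirement that may fail at $t\exp(-(\ln t)^a)$ of the first $t$ analyses, with $0<a<1$. If $a>1/2$, a late enough start meets any error budget. If $a\le1/2$, the worst-case error is one for every start. For $k$-wise independent signs, $k\ge2$, the critical exponent is $1/(1+\lfloor k/2\rfloor)$.
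\end{abstract}

\section{Introduction}
An AB test with no fixed end must control Type I error over infinitely many interim analyses. Always-valid methods \cite{howard,johari,waudby} do this by using independence or martingale structure in the data. Repetition methods \cite{bss,bs} instead combine $\alpha$ spending \cite{lan} with a demand for several significant results, and they allow any dependence among the $p$-values.

Bax and Shtoff \cite{bs} prove that a repetition test has error at most $\sum_t\delta_t/r_t$. That series diverges if $\delta_t$ is constant and $r_t$ is a fixed fraction of $t$, so it cannot certify \emph{steady} monitoring, meaning monitoring with a requirement that never tightens. They close by asking whether repetition and side conditions on the data can complement each other.

This paper studies a weak side condition: the observations are uncorrelated. Without repetition, this is the setting of the Rademacher--Menshov theorem \cite{rademacher,menshov,tandori}, which leads to the series $\sum_t\delta_t\ln^2t/t$. Its logarithms are needed even for pairwise independent signs \cite{kashin,narayanan}. So neither repetition nor zero correlation supports steady monitoring by itself.

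We show that together they do. For slowly varying plans with either few or many repeats, we find the correct series and its leading constant, and we construct null distributions that attain it. The constant for many repeats comes from an extremal problem for entire functions \cite{hb,bors}. For independent data and Brownian motion, the fraction of time spent beyond a moving boundary was studied by Strassen \cite{strassen} and Uchiyama \cite{uchiyama}. Those results concern a given law, and ours concern the worst law with a given covariance.

Section \ref{prelim} defines the tests. Section \ref{first} gives an explicit steady plan. Section \ref{worst} develops two tools for lower bounds. Section \ref{few} finds the worst-case error with few repeats, and Section \ref{many} proves our main result, the worst-case error with many repeats. Section \ref{kwise} treats $k$-wise independence. Section \ref{disc} discusses limitations and open questions.

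\section{Preliminaries}\label{prelim}
Let $X_1,X_2,\ldots$ be scaled differences between treatment and control. Write $S_t=X_1+\cdots+X_t$ and $Z_t=S_t/\sqrt t$. We consider two kinds of null hypothesis.
\begin{itemize}
\item The class $\cU$ consists of all laws with $\E X_i=0$, $\E X_i^2\le1$, and $\E X_iX_{i'}=0$ for $i\ne i'$.
\item The class $\cS_k$ consists of all laws under which any $k$ of the $X_i$ are independent uniform signs.
\end{itemize}
Thus $\cS_3\subset\cS_2\subset\cU$. For example, suppose a pairwise independent hash function gives user $i$ a uniform arm $\sigma_i=\pm1$, and the user's outcome $y_i\in[-1,1]$ is a fixed number that the arm does not affect. Then $X_i=\sigma_iy_i$ has a law in $\cU$. Every law in $\cU$ satisfies
\begin{equation}\label{cov}
0\le\E Z_iZ_{i'}\le\sqrt{i/i'}\qquad(i\le i').
\end{equation}

A \emph{plan} consists of nondecreasing thresholds $z_t\ge1$ and nondecreasing positive integers $r_t$. Given a \emph{start} $n$, decision point $i\ge n$ is significant upward if $Z_i\ge z_i$ and significant downward if $Z_i\le-z_i$. Points before $n$ are never significant, so the plan matters only from $n$ on. The test rejects at the first $t\ge n$ for which at least $r_t$ of the points up to $t$ are significant in the same direction. The other points in $\{1,\ldots,t\}$ are then called \emph{misses}.

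Let $\Err_n(\mathcal P)$ be the supremum of the rejection probability over a class $\mathcal P$. It can only decrease if we increase $n$, the thresholds, or the numbers of repeats.

Put $\delta_t=z_t^{-2}$. By Chebyshev's inequality, point $t$ is significant with probability at most $\delta_t$, so $\delta_t$ is the $p$-value requirement. Theorem 2 of \cite{bs} says that for any events $F_n,F_{n+1},\ldots$,
\begin{equation}\label{bsbound}
\Pr\{\text{for some $t$, at least $r_t$ of $F_n,\ldots,F_t$ occur}\}\le\sum_{t\ge n}\frac{\Pr\{F_t\}}{r_t}.
\end{equation}
(The event on the left implies $\sum_t1_{F_t}/r_t\ge1$.) Hence $\Err_n(\cU)\le\sum_{t\ge n}\delta_t/r_t$, which is the bound we will improve.

Agreement in direction matters. There is a martingale with $|S_t|=\sqrt t$ for all $t$. Its increments have a law in $\cU$, yet at threshold one every point from $n$ on is significant in one direction or the other.

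We write $\|W\|_{(q)}=(\E|W|^q)^{1/q}$ for random variables and $\|f\|_q$ for the usual norms of functions and vectors. The Fourier transform is $\hat f(\omega)=\int f(s)e^{-2\pi\mathrm{i}\omega s}\,ds$.

\section{From Impossible to Possible}\label{first}
A test must tolerate arbitrarily many early misses if it is to detect small effects, so we want $t-r_t\to\infty$. With a constant threshold $z=\delta^{-1/2}$, no such plan is safe if we know only that $\E Z_t=0$ and $\E Z_t^2\le1$. To see this, choose $n=t_0<t_1<\cdots$ with $t_j-r_{t_j}\ge t_{j-1}$. Pick one of the first $\lceil1/\delta\rceil$ intervals $(t_{j-1},t_j]$ uniformly, and pick a uniform sign $\sigma$. Set $Z_t=\sigma z$ on that interval and $Z_t=0$ elsewhere. The test then rejects with probability one.

Zero correlation rules this out, because a weighted average of the $Z_i$ over a long window has small variance:

\begin{thm}\label{explicit}
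Let $z_t=z=\delta^{-1/2}$ and $r_t=t-\lfloor t^{1/4}\rfloor$. For every $n\ge3$,
\[
\Err_n(\cU)\le\frac{18\,\delta\ln n}{(\ln n-1)^2}.
\]
\end{thm}

\begin{proof}
Let $n_j=n^{2^j}$. Rejection at $t$ requires $t^{1/4}\ge n-1$, so $t\ge n_1$. Hence $n_{j+1}\le t<n_{j+2}$ for some $j\ge0$, and there are at most $n_j$ misses. With sums over $n_j\le i<n_{j+1}$, put
\[
h=\sum\frac1i\ge2^j\ln n,\qquad W=\sum\frac{Z_i}i,\qquad R=\Big(\sum\frac{Z_i^2}i\Big)^{1/2}.
\]
The misses contribute at most $1$ to $h$. By Cauchy--Schwarz, they contribute at most $R$ to $W$ in absolute value. So $|W|+R\ge z(h-1)$. By \eqref{cov}, $\E R^2\le h$ and
\[
\E W^2\le2\sum_{i'}(i')^{-3/2}\sum_{i\le i'}i^{-1/2}\le4h.
\]
Rejection in $[n_{j+1},n_{j+2})$ therefore has probability at most $9\delta h/(h-1)^2\le2^{-j}\cdot9\delta\ln n/(\ln n-1)^2$. Sum over $j$.
\end{proof}

So every constant threshold meets every error budget after a late enough start. The test also has power one against a shift. If the observations are $\mu+X_i$, with $\mu\ne0$ and $X$ as in $\cU$, then their average tends to $\mu$ almost surely, by the strong law for uncorrelated variables. Only finitely many points fail to be significant in the direction of $\mu$, so the test stops. This applies to every plan with $z_t=o(\sqrt t)$ and $t-r_t\to\infty$.

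\section{Building Worst Cases}\label{worst}
Our lower bounds hide a rare drift inside uncorrelated data. Narayanan \cite{narayanan} used this approach for pairwise independent walks, shifting a drift at random and then mixing in other laws to cancel its correlations. To get sharp constants, we need a cancellation that loses almost no probability.

\begin{lem}\label{hide}
Let $0<\eta<1$ and $0<p\le1/2$. Let $x$ be a random vector with values in $\mathcal X\subset\R^N$, such that
\begin{equation}\label{budget}
p\,\E\langle x,v\rangle^2\le(1-\eta)\|v\|_2^2\qquad\text{for all }v\in\R^N.
\end{equation}
\begin{enumerate}
\item[(a)] There are uncorrelated $X_1,\ldots,X_N$ with mean zero and variance one, and an event of probability $p$ on which $X$ or $-X$ lies in $\mathcal X$.
\item[(b)] Suppose that $\mathcal X\subset[-\beta,\beta]^N$ with $\beta\le1$, and that $N\ge N_0(\eta)$. Then there are pairwise independent uniform signs $X_1,\ldots,X_N$, and an event with probability in $[(1-\eta)p,p]$ on which some sign $\sigma$ and some $x\in\mathcal X$ satisfy
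\[
\max_{m\le N}\Big|\sum_{i\le m}(\sigma X_i-x_i)\Big|\le3\beta N^{2/3}+N^{2/5}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Below, $\xi$ is a vector of independent uniform signs and $\sigma$ is a further independent uniform sign.

For (a), the matrix $\Gamma=(I-p\,\E xx^{\top})/(1-p)$ is positive semidefinite. Take $X=\sigma x$ with probability $p$, and $X=\Gamma^{1/2}\xi$ otherwise.

For (b), let $b$ be the least even integer that is at least $N^{2/3}$, and let $J=\lceil N/b\rceil$. Pad $x$ with zeros and cut it into $J$ blocks of length $b$. Let $V\in[-b,b]^J$ list the block sums. By \eqref{budget}, $p\,\E VV^\top\preceq(b-1)I$ for large $N$. So
\[
\Gamma=\frac{(b-1)I-p\,\E VV^\top}{1-p}
\]
satisfies $0\preceq\Gamma\preceq2bI$. We build new block sums $V'$ in three steps.
\begin{enumerate}
\item Take $V$ with probability $p$, and $\Gamma^{1/2}\xi$ otherwise. The entries of $\Gamma^{1/2}\xi$ have size at most $\sqrt{2bJ}\le b$. The second moment matrix is now $(b-1)I$.
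\item Round each entry, independently and without bias, to a neighboring even integer. The mixed second moments stay zero. The $j$th diagonal moment becomes some $d_j\in[b-1,b]$.
\item Independently for each $j$, with probability $(b-d_j)/(b^2-d_j)\le2/b^2$, replace entry $j$ by $b$ times a fresh uniform sign.
\end{enumerate}
The entries of $V'$ are even integers in $[-b,b]$, and $\E V'V'^\top=bI$. Given $V'$, fill the blocks independently, choosing block $j$ uniformly among sign vectors with sum $V_j'$. Multiply everything by $\sigma$ and discard the padding. Two signs in block $j$ have correlation $(\E V_j'^2-b)/(b(b-1))=0$. Signs in different blocks $j,j'$ have correlation $\E V_j'V_{j'}'/b^2=0$. Uncorrelated uniform signs are pairwise independent.

Consider the event that step 1 takes $V$, step 3 replaces nothing, and the partial sums in each block stay within $N^{3/8}$ of their linear interpolation. By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, its probability is at least
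\[
p\big(1-2J/b^2-2Jb\exp(-N^{3/4}/(2b))\big)\ge(1-\eta)p.
\]
On this event, the error in any partial sum is at most $2\beta b+2J+N^{3/8}$. For large $N$, this is within the stated bound.
\end{proof}

We will cut time into stages and hide a drift in each. The next lemma shows that the resulting errors can be made to add.

\begin{lem}\label{glue}
Let $n=T_0<T_1<\cdots$. For each $j$, let $X^{(j)}$ be a vector of uncorrelated variables with mean zero and variance one, indexed by $(T_j,T_{j+1}]$. Let $G_j$ be an event of probability $p_j\le1/2$, and let $h_j>0$ satisfy $T_j/h_j^2\le\eta p_j$. Suppose that on $G_j$ the test rejects every sequence that equals $X^{(j)}$ or $-X^{(j)}$ on $(T_j,T_{j+1}]$ and has $|S_{T_j}|\le h_j$. Then
\[
\Err_n(\cU)\ge(1-2\eta)\min\Big(1,\sum_jp_j\Big).
\]
If every $X^{(j)}$ consists of signs, then the bound holds for $\Err_n(\cS_3)$.
\end{lem}

\begin{proof}
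Take an initial run of finitely many stages whose probabilities have sum $P\le3/2$. Lay arcs of lengths $p_j$ end to end around a circle of circumference one. Let a uniform point on the circle decide which $G_j$ occur, and draw each $X^{(j)}$ from the corresponding conditional law. Some $G_j$ then occurs with probability $\min(1,P)$.

Multiply each stage by its own independent uniform sign, and fill all other positions with independent uniform signs. The resulting sequence is uncorrelated, and its law is invariant under negation. If it consists of signs, then every product of one, two, or three distinct entries has mean zero, so the law is in $\cS_3$.

By Chebyshev's inequality, $|S_{T_j}|>h_j$ for one of these stages with probability at most $\eta P$. So the test rejects with probability at least $\min(1,P)-\eta P$. Either some run has $1\le P\le3/2$, or we can let $P$ tend to $\sum_jp_j$.
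\end{proof}

In the next two sections, proofs begin by fixing a small $\eta>0$. The constants in $O(\eta)$ are absolute. An $o(1)$ term can be made as small as we like, uniformly over stages, by choosing the cutoff $u_*$ or $L_*$ in terms of $\eta$ and then taking $n$ large in terms of $\eta$ and the plan.

\section{$\alpha$-Spending with Few Repeats}\label{few}
When $r_t\approx ut$, the bound \eqref{bsbound} charges a factor of $1/u$. For uncorrelated data and small $u$, the correct factor is only logarithmic:

\begin{thm}\label{fewthm}
For each $\epsilon>0$ there is $u_*>0$ with the following property. Suppose a plan has $z_{2t}/z_t\to1$, and has $r_t\le u_*t$ and $r_{2t}\le2r_t$ for all large $t$. Put
\[
A_n=\frac1{\pi^2}\sum_{t\ge n}\frac{\delta_t\ln^2(t/r_t)}t\in(0,\infty].
\]
Then for all large $n$,
\[
(1-\epsilon)\min(1,A_n)\le\Err_n(\cU)\le(1+\epsilon)\min(1,A_n).
\]
If also $r_t\ge t^{2/3}$ for large $t$, then the same bounds hold for $\Err_n(\cS_3)$.
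\end{thm}

The upper bound applies a maximal inequality at widely spaced checkpoints and applies \eqref{bsbound} between them. We use the following known form of the Rademacher--Menshov inequality (see \cite{bennett} for the constant and \cite{fhu} for the factorization). If $\Delta_1,\ldots,\Delta_M$ are orthogonal and $\E\Delta_i^2\le r$, then
\begin{equation}\label{rm}
\Big\|\max_{m\le M}|\Delta_1+\cdots+\Delta_m|\Big\|_{(2)}\le\sqrt{Mr}\,\Big(2+\frac{\ln M}\pi\Big).
\end{equation}
Indeed, let $c_i=\binom{2i}i4^{-i}$ be the coefficients of $(1-y)^{-1/2}$, and let $Y_m=\sum_{i\le m}c_{m-i}\Delta_i$. Then $\Delta_1+\cdots+\Delta_m=\sum_{i\le m}c_{m-i}Y_i$. With $c=\sum_{i<M}c_i^2$, the squared maximum is at most $c\sum_mY_m^2$, whose mean is at most $c^2Mr$. Finally, $c_0=1$ and $c_i^2\le1/(\pi i)$ for $i\ge1$.

\begin{proof}[Proof of Theorem \ref{fewthm}]
Let $T_0=n$ and $T_{j+1}=T_j+\lceil\eta T_j\rceil$. Within stage $j$, write $T=T_j$, $N=\lceil\eta T\rceil$, $z=z_T$, $r=r_T$, $\ell=\ln(T/r)$, and
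\[
\gamma_j=\frac{\eta\ell^2}{\pi^2z^2}.
\]
For $T\le t\le T+N$, we have $z_t=(1+o(1))z$, $r\le r_t\le2r$, and $\ln(t/r_t)=(1+o(1))\ell$. Hence $\sum_j\gamma_j=(1+O(\eta))A_n$ and $\gamma_{j+1}=(1+o(1))\gamma_j$.

\emph{Upper bound.} Place checkpoints at $T,T+r,T+2r,\ldots$ within $[T,T+N)$. Call point $i$ \emph{loose} if $S_i$ differs by at least $\eta z_i\sqrt i$ from its value at the latest checkpoint. This has probability at most $\delta_ir_i/(\eta^2i)$. By \eqref{bsbound}, the probability that some $t$ has at least $r_t$ loose points up to it is at most
\[
\eta^{-2}\sum_{i\ge n}\delta_i/i\le o(1)A_n.
\]
Outside that event, any rejection includes a significant point that is not loose. Then some checkpoint $i$ in some stage has $|S_i|\ge(1-\eta)z\sqrt T$. By \eqref{rm}, the maximum of $|S_i|$ over the checkpoints of a stage has root mean square at most
\[
\sqrt T+\sqrt N\,(2+\ell/\pi)=(1+o(1))\sqrt{\eta T}\,\ell/\pi.
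\]
So stage $j$ contributes probability at most $(1+O(\eta))\gamma_j$. Sum over $j$.

\emph{Lower bound.} In any stage with $\gamma_j>1/2$, increase $z$ until $\gamma_j=1/2$. This leaves $\min(1,\sum_j\gamma_j)$ unchanged, since the two stages after such a stage each contribute at least $1/4$. We still have $z=T^{o(1)}$, and $z_t\sqrt t\le(1+\eta)z\sqrt T$ throughout the stage.

Our drift is a smoothed version of the kernel $1/m$ from Menshov's example. Let $w=2r$ and $M=\lfloor\eta N\rfloor$, so $M>w$. Put $a(0)=0$ and
\[
a(m)=\frac{(1-|m|/M)_+-(1-|m|/w)_+}m\qquad(m\ne0).
\]
For $\theta\in[0,\pi]$, the sum $\sum_{m\ge1}(1-m/M)_+\sin(m\theta)/m$ lies in $[0,\pi/2]$. It is nonnegative by the Fej\'er--Jackson inequality, and it is a Fej\'er mean of a sawtooth function bounded by $\pi/2$. The same holds with $w$ in place of $M$. Since $a$ is odd,
\begin{equation}\label{symbol}
\Big|\sum_ma(m)e^{\mathrm{i}m\theta}\Big|\le\pi\qquad\text{for all }\theta.
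\end{equation}
Also $|a|\le1/w$ and $\sum_{m\ge1}a(m)=\sum_{w<m\le M}1/m$. So for $1\le m'\le w$,
\[
\sum_{m\ge m'}a(m)\ge\lambda:=\ln(M/w)-2=(1+o(1))\ell.
\]

Let $U$ be uniform on $\{M,\ldots,N-M\}$. Put $h=(1+3\eta)z\sqrt T$ and $x_i=h\,a(U-i)/\lambda$ for $1\le i\le N$. The partial sums of $x$ are at least $h$ at the $w$ positions $U-w,\ldots,U-1$. By \eqref{symbol} and Parseval's identity,
\[
\E\langle x,v\rangle^2\le\frac{\pi^2h^2}{\lambda^2(N-2M)}\|v\|_2^2=\frac{1+O(\eta)}{\gamma_j}\|v\|_2^2.
\]
Thus \eqref{budget} holds with some $p=(1-O(\eta))\gamma_j\le1/2$. Apply Lemma \ref{hide}(a) and place the resulting vector on $(T,T+N]$. If $r\ge T^{2/3}$, apply part (b) instead, with $\beta=h/(\lambda w)\le1$. Its error is at most $3h/\lambda+N^{2/5}\le\eta z\sqrt T$.

Put $h_j=\eta z\sqrt T$. If the event from Lemma \ref{hide} occurs and $|S_T|\le h_j$, then $2r$ points of the stage are significant in one direction, so the test rejects. Moreover $T/h_j^2=1/(\eta z)^2=o(1)p$. Lemma \ref{glue} gives the lower bound. To finish, choose $\eta$ small in terms of $\epsilon$.
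\end{proof}

\section{The Exact Price of Steady Monitoring}\label{many}
Now let the test tolerate misses at only a fraction $e^{-L_t}$ of the points:
\[
r_t=\lceil t(1-e^{-L_t})\rceil.
\]
Call such a plan \emph{regular} if $L_t$ is positive and nondecreasing, $L_t/\ln t\to0$, and
\[
L_{t'}/L_t\to1\quad\text{and}\quad z_{t'}/z_t\to1,\qquad\text{where }t'=\lceil te^{L_t}\rceil.
\]
For example, a constant threshold with $L_t=(\ln t)^a$ and $0<a<1$ is regular.

Theorem \ref{explicit} averaged the scores with a weight that is flat in $\ln t$. The best weight comes from a problem of H\"ormander and Bernhardsson \cite{hb}. Define $1/\HB$ as the least $L^1(\R)$ norm of an entire function that has exponential type at most $\pi$ and equals $1$ at the origin. Then $\HB=0.5409288219\ldots$, and the minimizer has the form
\[
\varphi(\omega)=\prod_{m\ge1}(1-\omega^2/\tau_m^2).
\]
Bondarenko, Ortega-Cerd\`a, Radchenko, and Seip \cite[Theorem 1.2]{bors} prove that $\tau_m=m+\frac12-\rho(1/(m+\frac12))$, where $\rho$ is an odd power series with nonnegative coefficients and $\rho(2)=\frac12$. We need only the consequence that $m<\tau_m<m+1$.

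The next lemma provides a weight for the tester and a drift for the adversary.

\begin{lem}\label{dual}
\begin{enumerate}
\item[(a)] There is a continuous probability density $g$, supported in $[0,1]$, with $\|\hat g\|_1=1/\HB$.
\item[(b)] For each $\eta>0$ there is a real, smooth, compactly supported $f$ with $f\ge1$ on $[0,1]$ and $\|\hat f\|_\infty\le(1+\eta)\HB$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), let $g_0$ be the inverse Fourier transform of $\varphi$. It is real, even, and continuous, it vanishes outside $(-\frac12,\frac12)$, and it has integral $\varphi(0)=1$. By the Plancherel--P\'olya inequality, $\sum_m|\varphi(m)|<\infty$. So
\[
g_0(s)=1+2\sum_{m\ge1}\varphi(m)\cos(2\pi ms)\qquad(|s|\le\tfrac12).
\]
Exactly $m-1$ factors of $\varphi(m)$ are negative, so $\varphi(m)=(-1)^{m-1}|\varphi(m)|$. Therefore
\[
g_0(s)\ge1-2\sum_{m\ge1}|\varphi(m)|=g_0(\tfrac12)=0.
\]
Take $g(s)=g_0(s-\frac12)$.

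For (b), put $K=(1+\eta)\HB$ and suppose no such $f$ exists. Restrict to $[0,1]$ the real, smooth, compactly supported functions with $\|\hat f\|_\infty\le K$. They form a symmetric convex subset of $C[0,1]$ that avoids the open convex set of functions with minimum above $1$. By Hahn--Banach, a nonzero measure $\mu$ separates the two sets. Its integrals over the second set are bounded below, so $\mu$ is positive. Normalize it to have mass one. Then
\[
\Big|\int f\,d\mu\Big|\le\|\hat f\|_\infty/K.
\]
Truncation extends this to all real Schwartz functions $f$. Take $\hat f=\chi\hat\mu/(|\hat\mu|^2+\zeta)^{1/2}$, where $\zeta>0$ and $\chi$ is an even smooth cutoff with values in $[0,1]$. Since $\int f\,d\mu=\int\hat f\,\overline{\hat\mu}$, letting $\zeta\downarrow0$ and $\chi\uparrow1$ gives $\|\hat\mu\|_1\le1/K<1/\HB$. But $e^{\pi\mathrm{i}\omega}\hat\mu(\omega)$ has exponential type at most $\pi$ and equals $1$ at the origin. This contradicts the definition of $\HB$.
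\end{proof}

\begin{thm}\label{main}
For each $\epsilon>0$ there is $L_*$ with the following property. Consider a regular plan with $\lim_tL_t>L_*$, where the limit may be infinite. Put
\[
B_n=\frac4{\HB^2}\sum_{t\ge n}\frac{\delta_t}{tL_t^2}\in(0,\infty].
\]
Then for all large $n$,
\[
(1-\epsilon)\min(1,B_n)\le\Err_n(\cS_3)\le\Err_n(\cU)\le(1+\epsilon)\min(1,B_n).
\]
\end{thm}

\begin{proof}
Take $f$ and $g$ from Lemma \ref{dual}. Choose $Q\ge1$ so that $f$ is supported in $[-Q,Q]$, and choose an integer $H\ge4Q/\eta$. Let $T_0=n$ and $T_{j+1}=\lceil T_j\exp(HL_{T_j})\rceil$. Within stage $j$, write $T=T_j$, $L=L_T$, $z=z_T$, and
\[
\gamma_j=\frac{4H}{\HB^2z^2L}.
\]
Applying regularity $H$ times gives $L_t=(1+o(1))L$ and $z_t=(1+o(1))z$ for $T\le t\le T_{j+1}$. Hence $\sum_j\gamma_j=(1+o(1))B_n$. Regularity also gives $e^L=T^{o(1)}$ and $z=T^{o(1)}$.

\emph{Upper bound.} We work in logarithmic time. Let $\mathcal I=[\ln T-L,\ln T_{j+1}]$, whose length is $|\mathcal I|=(H+1+o(1))L$. Put $Y(s)=Z_{\lfloor e^s\rfloor}$ on $\mathcal I$ and $Y=0$ elsewhere. By \eqref{cov},
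\[
|\E Y(s)Y(s')|\le(1+o(1))e^{-|s-s'|/2}.
\]
Integrating gives $\E|\hat Y(\omega)|^2\le(4+o(1))|\mathcal I|$ for every $\omega$.

Let $\Lambda=(1-\eta)L$ and $g_\Lambda(s)=g(s/\Lambda)/\Lambda$. Then $\|g_\Lambda\|_\infty\le\|\hat g_\Lambda\|_1=1/(\HB\Lambda)$. Define
\[
W=\int|\hat g_\Lambda(\omega)\hat Y(\omega)|\,d\omega,\qquad R=\frac{e^{-\eta L/2}\|Y\|_2}{\HB\Lambda}.
\]
Fourier inversion shows that $|(g_\Lambda*Y)(s)|\le W$ for all $s$ at once. Minkowski's inequality and $\E\|Y\|_2^2\le|\mathcal I|$ give
\begin{equation}\label{norm}
\|W+R\|_{(2)}\le\frac{(2+o(1))\sqrt{|\mathcal I|}}{\HB\Lambda}.
\end{equation}

Suppose the test rejects at $t\in[T,T_{j+1})$ in direction $\sigma=\pm1$. Let $\mathcal M$ be the set of $s\in[\ln t-\Lambda,\ln t]$ for which $\lfloor e^s\rfloor$ is a miss. There are at most $te^{-L}$ misses, so
\[
te^{-\Lambda}|\mathcal M|\le\int_{\mathcal M}e^s\,ds\le te^{-L}.
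\]
Thus $|\mathcal M|\le e^{-\eta L}$. Each significant point in this window lies in the current stage or the previous one, since $H\ge2$ and no point before $n$ is significant. Its threshold is therefore at least $(1-o(1))z$. Splitting the convolution and using Cauchy--Schwarz on $\mathcal M$ gives
\[
\sigma(g_\Lambda*Y)(\ln t)\ge(1-o(1))z\Big(1-\frac{|\mathcal M|}{\HB\Lambda}\Big)-R.
\]
So rejection in the stage, in either direction, implies
\begin{equation}\label{large}
W+R\ge(1-o(1))z.
\end{equation}
By \eqref{norm}, this has probability at most $(1+O(\eta))\gamma_j$. Sum over $j$.

\emph{Lower bound.} Now let $\Lambda=(1+\eta)L$. Take $U$ uniform on $[\ln T+2QL,\ \ln T+(H-2Q)L]$, an interval of length at least $(1-\eta)HL$. Define a random path and its increments by
\[
F(\tau)=(1+3\eta)z\sqrt\tau\,f\Big(\frac{\ln\tau-U}\Lambda\Big),\qquad x_i=F(i)-F(i-1)\quad(T<i\le T_{j+1}).
\]
The path vanishes outside $(T,T_{j+1})$. Its derivative is $(1+3\eta)z\tau^{-1/2}\psi(\ln\tau-U)$, where
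\[
\psi(s)=\tfrac12f(s/\Lambda)+\Lambda^{-1}f'(s/\Lambda),\qquad
\|\hat\psi\|_\infty\le\tfrac\Lambda2\|\hat f\|_\infty+\|f'\|_1\le(1+O(\eta))\frac{\HB L}2.
\]
For a vector $v$ supported on the stage, put $\tilde v(s)=e^{s/2}v_{\lceil e^s\rceil}$. The substitution $\tau=e^s$ shows that $\|\tilde v\|_2=\|v\|_2$ and
\[
\langle x,v\rangle=(1+3\eta)z\int\psi(s-U)\tilde v(s)\,ds.
\]
Averaging over $U$ and applying Plancherel's identity,
\[
\E\langle x,v\rangle^2\le\frac{(1+3\eta)^2z^2\|\hat\psi\|_\infty^2}{(1-\eta)HL}\|v\|_2^2\le\frac{1+O(\eta)}{\gamma_j}\|v\|_2^2.
\]
So \eqref{budget} holds with some $p=(1-O(\eta))\gamma_j$, and $p\le1/2$ once $L_*$ is large.

Apply Lemma \ref{hide}(b) with $N=T_{j+1}-T=T^{1+o(1)}$ and $\beta=(1+3\eta)z\|\psi\|_\infty/\sqrt T\le T^{-1/2+o(1)}$. Its error is at most $T^{2/5+o(1)}\le\eta z\sqrt T$. Put $h_j=\eta ze^L\sqrt T$. Then $h_j\le\eta ze^{U/2}$, and $T/h_j^2=e^{-2L}/(\eta z)^2=o(1)p$.

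Suppose the event from Lemma \ref{hide} occurs and $|S_T|\le h_j$. Then for one sign $\sigma$ and every integer $i\in[e^U,e^{U+\Lambda}]$,
\[
\sigma S_i\ge(1+3\eta)z\sqrt i-\eta z\sqrt T-h_j\ge(1+\eta)z\sqrt i\ge z_i\sqrt i.
\]
So at $t=\lfloor e^{U+\Lambda}\rfloor$ there are at most $e^U$ misses. Since $L_t\le\Lambda-\ln2$, we have $e^U\le te^{-L_t}$, and the test rejects by time $t$. Lemma \ref{glue} gives the lower bound. To finish, choose $\eta$ small in terms of $\epsilon$.
\end{proof}

For a constant threshold, Theorem \ref{main} separates the safe plans from the unsafe ones:

\begin{cor}\label{steady}
Consider a regular plan with $\delta_t=\delta$ and $L_t\to\infty$. Let $\mathcal P$ be $\cU$, $\cS_2$, or $\cS_3$. If $\sum_t1/(tL_t^2)$ diverges, then $\Err_n(\mathcal P)=1$ for every $n$. If it converges, then as $n\to\infty$,
\[
\Err_n(\mathcal P)\sim\frac{4\delta}{\HB^2}\sum_{t\ge n}\frac1{tL_t^2},\qquad\frac4{\HB^2}=13.670\ldots.
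\]
\end{cor}

\begin{proof}
Theorem \ref{main} applies for every $\epsilon$, so $\Err_n(\mathcal P)/\min(1,B_n)\to1$. If the series diverges, then $\Err_n(\mathcal P)$ is nonincreasing in $n$ and tends to one, so it always equals one.
\end{proof}

For $L_t=(\ln t)^a$, the worst-case error is one when $0<a\le1/2$. When $1/2<a<1$, it is asymptotic to $4\delta(\ln n)^{1-2a}/(\HB^2(2a-1))$.

Theorems \ref{fewthm} and \ref{main} also cover the fixed fractions studied in \cite{bs}, for which \eqref{bsbound} gives the factor $1/u$:

\begin{cor}\label{fixed}
Let $r_t=\lceil ut\rceil$ with $0<u<1$. Suppose $z_{2t}/z_t\to1$ and $\sum_t\delta_t/t<\infty$. Let $\mathcal P$ be $\cU$, $\cS_2$, or $\cS_3$. Then the lower and upper limits of $\Err_n(\mathcal P)/\sum_{t\ge n}(\delta_t/t)$ as $n\to\infty$ are positive and finite. Both are asymptotic to
\[
\frac{\ln^2u}{\pi^2}\quad\text{as }u\to0,\qquad\text{and to}\qquad\frac4{\HB^2\ln^2(1-u)}\quad\text{as }u\to1.
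\]
\end{cor}

\begin{proof}
Use Theorem \ref{fewthm} for small $u$, and Theorem \ref{main} with $L_t=-\ln(1-u)$ for $u$ near one. The error is nonincreasing in $u$, which handles the remaining values.
\end{proof}

\section{More Independence, Less Repetition}\label{kwise}
Corollary \ref{steady} gives the same answer for pairwise and three-wise independence. Beyond that, every two further degrees of independence add one power of $L_t$ to the series.

\begin{thm}\label{kthm}
Let $k\ge2$ and $q=\lfloor k/2\rfloor$. Consider a regular plan with constant threshold $z$ and $L_t\to\infty$. Put
\[
D_n=\sum_{t\ge n}\frac1{tL_t^{q+1}}.
\]
If the series diverges, then $\Err_n(\cS_k)=1$ for every $n$. Otherwise $cD_n\le\Err_n(\cS_k)\le CD_n$ for all large $n$, where $c,C>0$ depend only on $k$ and $z$.
\end{thm}

\begin{proof}
Use the stages from the proof of Theorem \ref{main}, with $H=3$. Each contributes $(3+o(1))L^{-q}$ to $D_n$. The constants $c$ and $C$ may change from line to line.

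\emph{Upper bound.} Define $Y$, $W$, and $R$ as before, with $\eta=1/2$. Under $\cS_k$, a linear form in the $X_i$ has the same moments up to order $2q$ as it has for independent signs. Khintchine's inequality thus gives $\|\hat Y(\omega)\|_{(2q)}\le C\sqrt L$ and $\|Y(s)\|_{(2q)}\le C$. By Minkowski's inequality, $\|W+R\|_{(2q)}\le C/\sqrt L$. By \eqref{large}, rejection in the stage has probability at most $CL^{-q}$. Sum over stages.

\emph{Lower bound.} Call a block of $b$ signs \emph{good} if its sum exceeds $4z\sqrt b$ and all its partial sums exceed $-\sqrt b$. By Donsker's theorem, there is $\theta\in(0,1)$, depending only on $z$, such that $b$ independent uniform signs are good with probability at least $\theta$ for all large $b$. Using extra randomness, choose a subevent of goodness with probability exactly $\theta$.

Let $J=\lfloor3L/\ln2\rfloor$. The stage contains the blocks $(2^mT,2^{m+1}T]$ for $0\le m<J$. Peled, Yadin, and Yehudayoff \cite[Corollary 1.3]{pyy} show that, for fixed $q$ and $\theta$ and large $J$, there are $J$ bits of mean $\theta$ that are $2q$-wise independent and all equal one with probability at least $cJ^{-q}$. Assign one such bit to each block. Given the bits, draw the blocks independently from the law of independent signs, conditioned on the subevent if the bit is one and on its complement otherwise. Any $2q$ blocks then consist of jointly independent uniform signs.

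Do this independently in all stages, and fill the unused positions with independent uniform signs. The sequence is $2q$-wise independent. Multiplying it by one more uniform sign makes it $(2q+1)$-wise independent and does not affect rejection, so we may analyze it without that sign.

Suppose all bits of the stage are one. Let $i$ lie in a block of length $b$ other than the first. Then $i\le2b$, so
\[
S_i-S_T\ge4z\sqrt{b/2}-\sqrt b\ge(2z-1/\sqrt2)\sqrt i\ge(z+\tfrac14)\sqrt i.
\]
Suppose also that $|S_T|\le\frac14\sqrt{Te^L}$, which fails with probability at most $16e^{-L}$. Then every point from $Te^L$ to $t=2^JT$ is significant upward. Since $t\ge Te^{3L}/2$, there are at most $Te^L\le te^{-L_t}$ misses, and the test rejects.

All bits of stage $j$ are one with probability at least $p_j=cL^{-q}$, and $16e^{-L}=o(1)p_j$. So if $P$ is the sum of the $p_j$ over an initial run of stages,
\[
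\Err_n(\cS_k)\ge1-e^{-P}-o(1)P.
\]
If the series converges, use all stages to get $\Err_n(\cS_k)\ge cD_n$ for large $n$. If it diverges, fix $P_0$ and choose a run with $P_0\le P\le P_0+1$. Letting $n\to\infty$ and then $P_0\to\infty$ shows that $\Err_n(\cS_k)\to1$. Monotonicity in $n$ completes the proof.
\end{proof}

Take a steady plan that tolerates $t\exp(-(\ln t)^a)$ misses, with $0<a<1$. By Theorem \ref{kthm}, a late start can make it safe for all $k$-wise independent signs exactly when $a>1/(1+\lfloor k/2\rfloor)$.

\section{Discussion}\label{disc}
Repetition and zero correlation protect against different things. Uncorrelated scores can have short, tall spikes, and repetition discounts those. Arbitrarily dependent scores can stay significant for a very long time, and zero correlation makes that unlikely. Used together they permit a constant requirement for significance. Theorems \ref{fewthm} and \ref{main} show that, for the plans they cover, no further improvement in the leading constant is possible.

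Steady monitoring has a cost in time. If significance begins at time $t_0$ and persists, the test must wait until about the time $t$ at which $te^{-L_t}=t_0$. For a safe steady plan, the ratio $t/t_0$ grows without bound. A practitioner who cares mainly about speed may therefore prefer a slowly rising threshold, as in Corollary \ref{fixed}. Also, Theorem \ref{explicit} is our only error bound with an explicit start. The sharp results are asymptotic in $n$, and the lower bounds concern repetition tests rather than all sequential tests.

We have not determined the leading constant for an intermediate fraction such as $u=1/2$, or the constant in Theorem \ref{kthm} for $k\ge4$. It would be interesting to know whether the latter comes from a version of the H\"ormander--Bernhardsson problem in $\lfloor k/2\rfloor$ variables.

\begin{thebibliography}{99}
\bibitem{howard} S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Annals of Statistics}, 49, 2021.
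\bibitem{johari} R. Johari, P. Koomen, L. Pekelis, and D. Walsh. Always valid inference: continuous monitoring of A/B tests. \emph{Operations Research}, 70, 2022.
\bibitem{waudby} I. Waudby-Smith, D. Arbour, R. Sinha, E. H. Kennedy, and A. Ramdas. Time-uniform central limit theory and asymptotic confidence sequences. \emph{Annals of Statistics}, 52, 2024.
\bibitem{bss} E. Bax, A. Sarkar, and A. Shtoff. Early stopping based on repeated significance. arXiv:2408.00908, 2024.
\bibitem{bs} E. Bax and A. Shtoff. Steady continuous monitoring is (just barely) impossible for tests of unbounded length. arXiv:2408.02821, 2024.
\bibitem{lan} K. K. G. Lan and D. L. DeMets. Discrete sequential boundaries for clinical trials. \emph{Biometrika}, 70, 1983.
\bibitem{rademacher} H. Rademacher. Einige S\"atze \"uber Reihen von allgemeinen Orthogonalfunktionen. \emph{Mathematische Annalen}, 87, 1922.
\bibitem{menshov} D. Menchoff. Sur les s\'eries de fonctions orthogonales. \emph{Fundamenta Mathematicae}, 4, 1923.
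\bibitem{tandori} K. Tandori. \"Uber die orthogonalen Funktionen I. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 18, 1957.
\bibitem{kashin} B. S. Kashin. On Weyl's multipliers for almost everywhere convergence of orthogonal series. \emph{Analysis Mathematica}, 2, 1976.
\bibitem{narayanan} S. Narayanan. 3-wise independent random walks can be slightly unbounded. arXiv:1807.04910.
\bibitem{hb} L. H\"ormander and B. Bernhardsson. An extension of Bohr's inequality. In \emph{Boundary Value Problems for Partial Differential Equations and Applications}. Masson, 1993.
\bibitem{bors} A. Bondarenko, J. Ortega-Cerd\`a, D. Radchenko, and K. Seip. The H\"ormander--Bernhardsson extremal function. arXiv:2504.05205, 2025.
\bibitem{strassen} V. Strassen. An invariance principle for the law of the iterated logarithm. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 3, 1964.
\bibitem{uchiyama} K. Uchiyama. The proportion of Brownian sojourn outside a moving boundary. \emph{Annals of Probability}, 10, 1982.
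\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.
\bibitem{bennett} G. Bennett. Schur multipliers. \emph{Duke Mathematical Journal}, 44, 1977.
\bibitem{fhu} H. Fichtenberger, M. Henzinger, and J. Upadhyay. Constant matters: fine-grained error bound on differentially private continual observation. In \emph{International Conference on Machine Learning}, 2023.
\bibitem{pyy} R. Peled, A. Yadin, and A. Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. \emph{Random Structures \& Algorithms}, 38, 2011. arXiv:0801.0059.
\end{thebibliography}

\end{document}
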